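\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{prop}[subsection]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[subsection]{Remark}
\newtheorem{note}[subsection]{Note}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\card}{card}

\begin{document}

\title[Cantor distributions below the critical weight]{Optimal quantization for nonuniform Cantor distributions below the critical weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the Cantor distribution $P=p\,P\circ S_1^{-1}+(1-p)P\circ S_2^{-1}$, where $S_1(x)=s_1x$, $S_2(x)=s_2x+1-s_2$ and $s_1+s_2<1$. For $(s_1,s_2,p)=(\frac14,\frac12,\frac14)$, L.~Roychowdhury obtained the optimal sets of $n$-means from an induction formula which splits one cylinder at a time. We show that this example is extreme in two senses. With the same mappings and any slightly smaller $p$, the formula fails for every $n\geq 2$. If $s_2$ is decreased as well, there are arbitrarily small perturbations for which, for every $n\geq2$, no optimal Voronoi partition consists of finite unions of cylinders, and the $n$th quantization error is transcendental over $\mathbb Q(s_1,s_2,p)$. Such weights $p$ also exist whenever $\frac13<s_1=s_2\leq\frac7{20}$ and, for $n=2$, whenever $\frac13<s_1=s_2<\frac12$. In these cases we compute, at an explicit critical weight, the local Hausdorff dimension of the set of weights for which finite unions do not suffice. In contrast, if $p\geq s_1$ and $1-p\geq s_2$, then finite unions always suffice and all the errors lie in $\mathbb Q(s_1,s_2,p)$.
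\end{abstract}

\maketitle

\section{Introduction}

To quantize a probability distribution is to replace it by finitely many points with as little loss as possible. The subject comes from signal compression, and its history and asymptotic theory are described in \cite{GN,GL1}. Exact solutions are rare, and Cantor distributions are a main source of them.

Let $P$ be a compactly supported Borel probability measure on $\mathbb R$. The \emph{distortion error} of a nonempty compact set $\alpha$ is $V(P;\alpha):=\int\dist(x,\alpha)^2dP(x)$. Its minimum $V_n$ over sets with at most $n$ points is the \emph{$n$th quantization error}, and a minimizer is an \emph{optimal set of $n$-means}. The \emph{Voronoi region} of $a\in\alpha$ consists of the points $x$ with $|x-a|=\dist(x,\alpha)$. Adjacent regions meet at the midpoint of two consecutive points of $\alpha$. We call these midpoints the \emph{cuts} of $\alpha$.

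Take $s_1,s_2>0$ with $s_1+s_2<1$, and put $S_1(x)=s_1x$ and $S_2(x)=s_2x+1-s_2$. Given weights $p_1=p\in(0,1)$ and $p_2=q=1-p$, the \emph{Cantor distribution} with parameters $(s_1,s_2,p)$ is the unique probability measure with $P=p_1P\circ S_1^{-1}+p_2P\circ S_2^{-1}$ (see \cite{Hu}). Its support is a Cantor set $C$. For a finite word $\sigma$ in the letters $1,2$, let $S_\sigma$ be the corresponding composition, and let $p_\sigma$ and $s_\sigma$ be the corresponding products. The interval $J_\sigma:=S_\sigma([0,1])$ is called a \emph{cylinder}. We write $a(\sigma)$ for its centroid and put $w_\sigma:=p_\sigma s_\sigma^2$. The \emph{induction formula} is the following rule. Start from the list containing only the empty word, and repeatedly replace a word $\sigma$ with the largest $w_\sigma$ by $\sigma1$ and $\sigma2$. When the list has $n$ words, take their centroids $a(\sigma)$.

Graf and Luschgy \cite{GL2} found that these sets are optimal for the parameters $(\frac13,\frac13,\frac12)$. Their result was extended to other measures with equal weights in \cite{KZ,K}, and M.K.~Roychowdhury \cite{R2} gives $r\approx0.43504$ as the end of its range for the parameters $(r,r,\frac12)$. Unequal weights were taken up by L.~Roychowdhury \cite{R1}, who established the induction formula for the distribution $P_0$ with parameters $(\frac14,\frac12,\frac14)$ and for golden-ratio weights on the middle-third set. The same paper shows that the formula fails for $(\frac7{16},\frac7{16},\frac12)$ and $n=3$, where a different grouping of cylinders does better.

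All these sets, including the one in the counterexample, are of \emph{finite type}: up to a $P$-null set, each Voronoi region is a finite union of cylinders. Dettmann and M.K.~Roychowdhury \cite{DR} gave an algorithm which searches through such partitions for arbitrary parameters. They observed numerically, for the parameters $(r,r,\frac12)$, that a small number of levels suffices unless $r$ is near $\frac12$, and attributed this to the extra cost of placing a cut inside $C$. In this paper we prove that this cost forces finite type when $p_1\geq s_1$ and $p_2\geq s_2$. These inequalities hold for all three distributions in \cite{R1}, but for $P_0$ the first is an equality. Our main result is that arbitrarily close to $P_0$ finite type can fail for all $n\geq2$ at once.

To describe the examples, put
\begin{equation}\label{eqR}
\mathcal R:=\Big\{(s_1,s_2): \tfrac14\leq s_1\leq s_2\leq\tfrac12,\ \ s_1+s_2<1<s_1+2s_2\Big\},\qquad p^*:=1-\frac{1-s_1}{2s_2}.
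\end{equation}
The region $\mathcal R$ contains $(\frac14,\frac12)$ and all pairs $(r,r)$ with $\frac13<r<\frac12$. At the \emph{critical weight} $p^*$, the midpoint of $a(1)$ and $a(2)$ is the left endpoint of $J_2$. For $(s_1,s_2)=(\frac14,\frac12)$ we have $p^*=\frac14$, so $P_0$ is exactly critical.

The paper is organized as follows. Section~\ref{sec2} has the preliminaries, and Section~\ref{sec3} proves finite type when $p_1\geq s_1$ and $p_2\geq s_2$. Section~\ref{sec4} treats parameters with $(s_1,s_2)\in\mathcal R$ which either are close to those of $P_0$, or satisfy $s_1=s_2\leq\frac7{20}$ and $p\leq\frac17$. For these, the induction formula is right for every $n\geq2$ if $p\geq p^*$, and wrong for every $n\geq2$ if $p<p^*$. Section~\ref{sec5} treats two-means for all $(s_1,s_2)\in\mathcal R$ with $s_2<\frac12$. We find weights just below $p^*$ for which the optimal cut is a point of $C$ whose address ends with any prescribed sequence containing enough ones. We also find the local Hausdorff dimension of the set of exceptional weights, and show that $V_2$ can be transcendental over the parameters. Section~\ref{sec6} contains the main result, Theorem~\ref{ThMain}, which extends the failure of finite type and the transcendence to all $n\geq2$ in the two ranges of Section~\ref{sec4}. We know of no earlier Cantor distribution on the line with an optimal set that is not of finite type.

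\section{Preliminaries}\label{sec2}

Let $m$ and $V$ be the mean and the variance of $P$, so that $a(\sigma)=S_\sigma(m)$ and $V_1=V$. Put $g:=1-s_1-s_2$ and $D:=a(2)-a(1)>g$. Conditioning on $J_1$ and $J_2$ gives
\begin{equation}\label{eqm}
m=\frac{q(1-s_2)}{p(1-s_1)+q(1-s_2)},\qquad (1-s_1)m=qD,\qquad V=\frac{pqD^2}{1-w_1-w_2}.
\end{equation}
For every word $\sigma$ and every $b\in\mathbb R$,
\begin{equation}\label{eqcyl}
\int_{J_\sigma}(x-b)^2dP=w_\sigma V+p_\sigma(a(\sigma)-b)^2 .
\end{equation}

We write $|\sigma|$ for the length of $\sigma$ and $c(\sigma)$ for the number of ones in it. For an infinite sequence $\omega$ of ones and twos, $\omega|k$ is its prefix of length $k$, and $\pi(\omega)$ is the common point of the cylinders $J_{\omega|k}$. The map $\pi$ is a homeomorphism onto $C$, and $\omega$ is the \emph{address} of $\pi(\omega)$. The intervals $S_\sigma([s_1,1-s_2])$ are the \emph{closed gaps}. A point of $(0,1)$ lies in no closed gap if and only if it belongs to $C$ and its address is not eventually constant.

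\begin{note}\label{note1}
Since $P$ has compact support and no atoms, optimal sets of $n$-means exist and have exactly $n$ points. Their Voronoi regions have positive measure, and each point is the centroid of its region (see \cite[Section~4]{GL1}). In particular, they lie in $[0,1]$.

The measure $P$ is weakly continuous in the parameters, because moving mass by at most $\max\{s_1,s_2\}^k$ turns it into $\sum_{|\sigma|=k}p_\sigma\delta_{S_\sigma(0)}$. So $V(P;\alpha)$ is jointly continuous in the parameters and in the compact set $\alpha\subset[0,1]$, with the Hausdorff metric. Hence $V_n$ is continuous in the parameters, and limits of optimal sets of $n$-means are optimal.
\end{note}

\begin{lemma}\label{lemFT}
An optimal set of $n$-means is of finite type if and only if each of its cuts lies in a closed gap. In that case its points and $V_n$ belong to the field $\mathbb Q(s_1,s_2,p)$.
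\end{lemma}

\begin{proof}
If all cuts lie in closed gaps, then for large $k$ no cylinder $J_\sigma$ with $|\sigma|=k$ has a cut in its interior, and this gives finite type. Suppose instead that a cut has an address $\omega$ which is not eventually constant. Then every $J_{\omega|k}$ meets both adjacent regions in sets of positive measure, so the set is not of finite type. The last assertion follows from the centroid property, \eqref{eqm} and \eqref{eqcyl}.
\end{proof}

By the \emph{error of a partition} we mean the sum over its cells of the integrated squared distance to the centroid of the cell. For a partition with at most $n$ cells it is at least $V_n$. The next identity is the continuous form of the transfer rule used in Hartigan's clustering method \cite{Ha1}.

\begin{lemma}\label{lemMove}
Let $a<b$ be consecutive points of an optimal set, and let $t=\frac12(a+b)$. Let $I$ be an interval with endpoint $t$ contained in the region of $a$ or of $b$. Transfer $I$ to the other of these two regions, and call the new cells $M_a$ and $M_b$. Then the error of the partition increases by the nonnegative amount
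\begin{equation}\label{eqmove}
2(b-a)\int_I|x-t|\,dP-\frac{\big(\int_I(x-a)\,dP\big)^2}{P(M_a)}-\frac{\big(\int_I(x-b)\,dP\big)^2}{P(M_b)},
\end{equation}
where a fraction with zero denominator is omitted.
\end{lemma}

\begin{proof}
Since $(x-a)^2-(x-b)^2=2(b-a)(x-t)$, the first term is the increase when $a$ and $b$ are kept fixed. Moving $a$ to the centroid of $M_a$ then saves $\big(\int_{M_a}(x-a)dP\big)^2/P(M_a)$. As $a$ is the centroid of its old region, $\int_{M_a}(x-a)dP=\pm\int_I(x-a)dP$. The same applies to $b$. The total is nonnegative by optimality.
\end{proof}

\section{Optimal sets of finite type}\label{sec3}

In this section, we first show that there is little mass near an optimal cut.

\begin{lemma}\label{lemDens}
Let $t$ be the cut between consecutive points $a<b$ of an optimal set. Then
\[P([t-h,t+h])\leq \frac{16h}{b-a}\quad\text{for all }h>0.\]
In particular, if $t=\pi(\omega)$, then $p_{\omega|k}/s_{\omega|k}\leq16/(b-a)$ for all $k$.
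\end{lemma}

\begin{proof}
The inequality is trivial for $h>\frac12(b-a)$. Otherwise $I=[t,t+h]$ lies in the region of $b$, and $x-a\geq\frac12(b-a)$ on $I$. By Lemma~\ref{lemMove},
\[0\leq 2(b-a)hP(I)-\tfrac14(b-a)^2P(I)^2,\]
so $P(I)\leq8h/(b-a)$. The interval $[t-h,t]$ is treated in the same way. For the last assertion take $h=s_{\omega|k}$, so that $J_{\omega|k}\subset[t-h,t+h]$.
\end{proof}

\begin{theorem}\label{ThFT}
Suppose that $p_1\geq s_1$ and $p_2\geq s_2$. Then for every $n$, every optimal set of $n$-means is of finite type, and $V_n\in\mathbb Q(s_1,s_2,p)$.
\end{theorem}

\begin{proof}
Since $s_1+s_2<1$, we have $p_i>s_i$ for some $i$. If a cut lies in $C$, then by Lemma~\ref{lemDens} its address contains the letter $i$ only finitely often. So every cut lies in a closed gap, and Lemma~\ref{lemFT} applies.
\end{proof}

\section{The induction formula stops at the critical weight}\label{sec4}

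For $(s_1,s_2)\in\mathcal R$, the definition \eqref{eqR} gives $p^*>0$ and
\begin{equation}\label{eqps}
s_1-p^*=\frac{(1-s_1)(1-2s_2)}{2s_2}\geq0 .
\end{equation}
We begin with two-means.

\begin{lemma}\label{lemMid}
Let $(s_1,s_2)\in\mathcal R$. The midpoint of $a(1)$ and $a(2)$ has negative derivative in $p$, and equals $1-s_2$ at $p=p^*$. If $p<p^*$, then $\{a(1),a(2)\}$ is not an optimal set of two-means.
\end{lemma}

\begin{proof}
The midpoint is $\frac12(1-s_2+(s_1+s_2)m)$. By \eqref{eqm}, $dm/dp<0$, and $m=(1-s_2)/(s_1+s_2)$ at $p=p^*$. So for $p<p^*$ the region of $a(1)$ contains $J_1$ and a part of $J_2$ of positive measure. Its centroid is then larger than $a(1)$.
\end{proof}

\begin{prop}\label{propTwo}
Let $(s_1,s_2)\in\mathcal R$ and $p^*\leq p\leq1-s_2$. Then $\{a(1),a(2)\}$ is the only optimal set of two-means.
\end{prop}

\begin{proof}
As in \cite{Ha2}, we index the partitions into two half-lines by the mass $z\in(0,1)$ of the left cell. Let $\ell(z)$ be the left centroid, with $\ell(1):=m$, and let $\Delta(z)\in(0,1]$ be the distance between the two centroids. The centroids are $\ell(z)=m-(1-z)\Delta(z)$ and $m+z\Delta(z)$. The error of the partition is $V-G(z)$, where $G(z):=z(1-z)\Delta(z)^2$. We have $\Delta(p)=D$, and we must prove that $G(z)<pqD^2$ for $z\neq p$.

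The left centroid at $pz$ is the image under $S_1$ of the left centroid at $z$. The right centroid at $p+qz$ is the image under $S_2$ of the right centroid at $z$. Hence
\begin{equation}\label{eqDelta}
\Delta(pz)=\frac{qD+s_1(1-z)\Delta(z)}{1-pz},\qquad \Delta(p+qz)=\frac{pD+s_2z\Delta(z)}{p+qz}.
\end{equation}
Put $\Lambda:=\sup\Delta$. When $\Delta(z)$ is replaced by $\Lambda$, both fractions are monotone in $z$. Evaluating them at $z=0$ and $z=1$, and using \eqref{eqm}, we get
\[\Lambda\leq\max\{D,\ (1-s_1)m+s_1\Lambda,\ pD+s_2\Lambda\}.\]
Since $p+s_2\leq1$, this forces $\Lambda\leq\max\{m,D\}$. Now $s_2\leq\frac12$, and $s_2m/D=s_2q/(1-s_1)\leq\frac12$ because $p\geq p^*$. Therefore
\[u:=s_1\Delta(z)/D\ \leq\ v:=s_2\Delta(z)/D\ \leq\ \tfrac12 .\]

By \eqref{eqDelta}, the inequalities $G(pz)<pqD^2$ and $G(p+qz)<pqD^2$ read $z(q+(1-z)u)^2<q(1-pz)$ and $(1-z)(p+zv)^2<p(p+qz)$. They simplify to
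\begin{equation}\label{eqAB}
2zu+\frac{z(1-z)u^2}{q}<1\qquad\text{and}\qquad 2(1-z)v+\frac{z(1-z)v^2}{p}<1 .
\end{equation}
As $q\geq s_2\geq\frac14$, the first left side is at most $z+z(1-z)<1$. If $p\geq\frac14$, the second is at most $1-z^2<1$.

It remains to prove the second inequality when $p<\frac14$. Then $p<s_1$, so $D<m$ and $\Delta\leq m$. Put $d(z):=\ell(z)/m$. From $(1-z)\Delta(z)=m(1-d(z))$ we obtain $d(z)\geq z$ and $2(1-z)v\leq1-d(z)$. Thus it is enough to show that $z(1-z)v^2/p<d(z)$.

Case 1. $z\leq p$. Then
\[d(z)=s_1d(z/p)\geq \frac{z}{4p}>\frac{z(1-z)v^2}{p}.\]

Case 2. $z>p$. Then $d(z)\geq d(p)=s_1\geq\frac14$. Also $w_1<\frac1{16}$ and $w_2\leq\frac12(1-s_1)s_2\leq\frac3{16}$. Since $G(z)\leq V$, formula \eqref{eqm} gives
\[\frac{z(1-z)v^2}{p}=\frac{s_2^2\,G(z)}{pD^2}\leq\frac{w_2}{1-w_1-w_2}<\frac14 .\]
This proves \eqref{eqAB} and the proposition.
\end{proof}

We now turn to $n\geq3$. We say that $P$ \emph{splits} if every optimal set with at least three points has a cut in $[s_1,1-s_2]$. A point $b$ of a compact set $\alpha\subset[0,1]$ is a \emph{bridge} if it is a nearest point of $\alpha$ both to $s_1$ and to $1-s_2$. A finite set with no cut in $[s_1,1-s_2]$ has a bridge.

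Write $\rho(x):=\dist(x,\alpha)$ and $\rho_\sigma:=p_\sigma^{-1}\int_{J_\sigma}\rho\,dP$. For disjoint cylinders, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eqCS}
\int_{J_\sigma\cup J_\tau}\rho^2dP\geq p_\sigma\rho_\sigma^2+p_\tau\rho_\tau^2\geq\frac{p_\sigma p_\tau}{p_\sigma+p_\tau}(\rho_\sigma+\rho_\tau)^2 .
\end{equation}
If $b$ is a bridge, then $\rho(s_1)\geq b-s_1$ and $\rho(1-s_2)\geq1-s_2-b$. Since $\rho$ is $1$-Lipschitz, it follows that
\begin{equation}\label{eqBr}
\rho_\sigma\geq b-2s_1+a(\sigma)\ \text{ if }J_\sigma\subset J_1,\qquad \rho_\tau\geq2(1-s_2)-b-a(\tau)\ \text{ if }J_\tau\subset J_2 .
\end{equation}

\begin{lemma}\label{lemP0}
Let $P=P_0$, and let the compact set $\alpha\subset[0,1]$ have a bridge $b$. Then $V(P;\alpha)>V_5$. If moreover $\card(\alpha)\leq n$ with $n\in\{3,4\}$, then $V(P;\alpha)>V_n$.
\end{lemma}

\begin{proof}
Here $m=\frac23$, $V=\frac{16}{153}$, $w_1=\frac1{64}$ and $w_2=\frac3{16}$. The partitions into cylinders given by $\{1,21,22\}$, $\{1,21,221,222\}$ and $\{11,12,21,221,222\}$ show that
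\[V_3\leq\tfrac{55}{9792}<0.0057,\qquad V_4\leq\tfrac{421}{156672}<0.0027,\qquad V_5\leq\tfrac{217}{156672}<0.0014 .\]
By \eqref{eqBr}, $\rho_{122}\geq b-\frac{13}{48}$ and $\rho_{21}\geq\frac5{12}-b$. So \eqref{eqCS} yields
\begin{equation}\label{eq7}
\int_{J_{122}\cup J_{21}}\rho^2dP\geq\frac9{112}\Big(\frac7{48}\Big)^2=\frac7{4096}>0.0017,
\end{equation}
which proves the first assertion.

Now let $\card(\alpha)\leq n\in\{3,4\}$. If $b=\min\alpha$, then $\rho(x)=|x-b|$ on $J_1$, so $\rho_1\geq b-\frac16$ and $\rho_1+\rho_{21}\geq\frac14$. Then \eqref{eqCS} gives $V(P;\alpha)\geq\frac3{448}>V_3\geq V_n$. So we may assume that $\alpha$ contains a point $b^-<b$. Since $b$ is a bridge, $\frac12(b^-+b)\leq\frac14$, and hence $b\leq\frac12$.

Let $k\leq n-2$ be the number of points to the right of $b$. If $k=0$, then $\rho\geq\frac14$ on $J_{22}=[\frac34,1]$, and $V(P;\alpha)\geq\frac9{256}>V_n$. Let $k\geq1$. Each point of $J_{22}$ then has a nearest point among these $k$ points, so
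\[\int_{J_{22}}\rho^2dP\geq w_2^2V_k\geq w_2^2V_{n-2}.\]
If two points lie to the left of $b$, then $n=4$, $k=1$ and $V(P;\alpha)\geq w_2^2V=\frac1{272}>V_4$. So we may assume that $b^-$ is the only one. Using $a(1)$, $a(21)$ and $n-2$ points in $J_{22}$, we have
\[V_n\leq(w_1+w_{21})V+w_2^2V_{n-2},\qquad (w_1+w_{21})V=\tfrac{19}{9792}<0.00195 .\]
It is therefore enough to prove that $\int_{J_1\cup J_{21}}\rho^2dP>0.00195$.

Case 1. $b\leq\frac5{16}$. Then $\rho_{21}\geq\frac5{48}$, and $J_{21}$ alone contributes at least $\frac3{16}(\frac5{48})^2>0.002$.

Case 2. $b>\frac5{16}$. Then the region of $b^-$ contains $[0,\frac5{32}]\supset J_{11}\cup J_{121}$. Hence $\rho_{11}+\rho_{121}\geq a(121)-a(11)=\frac5{48}$. By \eqref{eqCS}, these two cylinders contribute at least $\frac3{112}(\frac5{48})^2>0.00029$. Adding \eqref{eq7} gives more than $0.00199$.
\end{proof}

\begin{prop}\label{propSplit}
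There is an open neighborhood $U$ of $(\frac14,\frac12,\frac14)$, contained in $\{p<1-s_2\}$, such that $P$ splits whenever
\begin{equation}\label{eqRange}
(s_1,s_2,p)\in U,\qquad\text{or}\qquad s_1=s_2\leq\tfrac7{20}\ \text{ and }\ p\leq\tfrac17 .
\end{equation}
\end{prop}

\begin{proof}
Suppose that there is no such $U$. Then there are parameters tending to those of $P_0$, with optimal sets $\alpha_j$ of $n_j\geq3$ points which have bridges $b_j$. Along a subsequence, $n:=\min\{n_j,5\}$ is constant, $\alpha_j\to\alpha$ in the Hausdorff metric, and $b_j\to b$. Then $b$ is a bridge of $\alpha$ for $P_0$, and $\card(\alpha)\leq n$ if $n\leq4$. By Note~\ref{note1}, $V(P_0;\alpha)\leq V_n(P_0)$. This contradicts Lemma~\ref{lemP0}.

Next let $s_1=s_2=r\leq\frac7{20}$ and $p\leq\frac17$. If $\alpha$ has a bridge, then \eqref{eqBr} gives $\rho_{12}+\rho_{21}\geq1-2r-r^2\geq0.1775$. So $V(P;\alpha)>0.0157\,pq$ by \eqref{eqCS}. On the other hand, the partition $\{11,12,2\}$ shows that for $n\geq3$,
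\[V_n\leq pq\,\frac{r^2(1-r)}{1+r}\,(p+qr^2)<pq\cdot0.06\cdot0.25=0.015\,pq .\]
Here we used that the two factors after $pq$ are largest at $r=\frac7{20}$, $p=\frac17$. Thus no optimal set with at least three points has a bridge.
\end{proof}

The next proposition uses the decomposition argument of \cite{GL2,R1}, stopped at blocks of two points. A finite set $\Gamma$ of words is \emph{complete} if its cylinders are disjoint and cover $C$.

\begin{prop}\label{propStr}
Suppose that $P$ splits, and let $\alpha$ be an optimal set of $n$-means, $n\geq2$. If $n\geq3$, then $\alpha\subset J_1\cup J_2$, and both sets $S_i^{-1}(\alpha\cap J_i)$ are nonempty and optimal. For all $n\geq2$,
\[\alpha=\bigcup_{\sigma\in\Gamma}S_\sigma(\alpha_\sigma)\qquad\text{and}\qquad V_n=\sum_{\sigma\in\Gamma}w_\sigma V_{\card(\alpha_\sigma)},\]
where $\Gamma$ is complete, each $\alpha_\sigma$ is an optimal set with one or two points, and at least one has two points. The cuts between different blocks $S_\sigma(\alpha_\sigma)$ lie in closed gaps.
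\end{prop}

\begin{proof}
Let $n\geq3$, and let $j$ points lie to the left of a cut in $[s_1,1-s_2]$. By the centroid property these points lie in $J_1$, and the others lie in $J_2$. Hence
\[V_n=\sum_{i=1}^2w_iV\big(P;S_i^{-1}(\alpha\cap J_i)\big)\geq w_1V_j+w_2V_{n-j}\geq V_n .\]
The last inequality comes from placing scaled optimal sets in $J_1$ and $J_2$. So both rescaled sets are optimal. One of them has at least two points, and the rest follows by induction on $n$.
\end{proof}

We can now prove the theorem of this section. Its first part includes the result of \cite{R1} for $P_0$.

\begin{theorem}\label{ThInd}
Let $(s_1,s_2)\in\mathcal R$, and assume \eqref{eqRange}.

$(i)$ If $p\geq p^*$, then for every $n\geq2$ the optimal sets of $n$-means are exactly the sets given by the induction formula.

$(ii)$ If $p<p^*$, then for every $n\geq2$ none of the sets given by the induction formula is optimal.

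In particular, for $s_1=\frac14$ and $s_2=\frac12$ there is $\delta>0$ such that the formula fails for every $n\geq2$ and every $p\in(\frac14-\delta,\frac14)$.
\end{theorem}

\begin{proof}
For complete $\Gamma$ put $\alpha(\Gamma):=\{a(\sigma):\sigma\in\Gamma\}$. Its distortion error is at most $V\sum_{\sigma\in\Gamma}w_\sigma$.

$(i)$ By Propositions~\ref{propTwo} and~\ref{propStr}, each optimal set is some $\alpha(\Gamma)$ with $V_n=V\sum_\Gamma w_\sigma$. So the optimal sets correspond exactly to the complete sets of $n$ words which minimize this sum. We finish with Tunstall's argument \cite{T}. If $T$ is the set of the $n-1$ proper prefixes of words of $\Gamma$, then
\[\sum_{\sigma\in\Gamma}w_\sigma=1-(1-w_1-w_2)\sum_{\tau\in T}w_\tau .\]
Since $w_\tau$ decreases strictly when $\tau$ is extended, any choice of $n-1$ words with the largest values of $w_\tau$ is closed under taking prefixes. These choices are therefore the best sets $T$. They are also exactly the possible sets of words replaced in the first $n-1$ steps of the induction formula.

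$(ii)$ Suppose that some $\alpha(\Gamma)$ with $n\geq2$ points is optimal, and take $n$ minimal. If $n\geq3$, then Proposition~\ref{propStr} gives a smaller optimal set of the same form with at least two points. So $n=2$, contrary to Lemma~\ref{lemMid}.
\end{proof}

\section{Optimal sets of two-means which cut the Cantor set}\label{sec5}

In this section, we fix $(s_1,s_2)\in\mathcal R$ with $s_2<\frac12$ and let $p$ vary. We write $P_p$ and $V_2(p)$ to show the dependence. By \eqref{eqps}, $p^*<s_1$. For $0<p<s_1$ put
\[\lambda(p):=\log\frac{q}{s_2}+\log\frac{s_1}{p}>0,\qquad \beta(p):=\frac{\log(q/s_2)}{\lambda(p)}\in(0,1),\qquad\beta^*:=\beta(p^*).\]
Then
\begin{equation}\label{eqratio}
p_\sigma/s_\sigma=\exp\Big(-\lambda(p)\big(c(\sigma)-\beta(p)|\sigma|\big)\Big).
\end{equation}
So the obstruction in Lemma~\ref{lemDens} disappears for addresses with enough ones. We will show that such addresses do occur.

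For $0<t<1$ let $F(p,t):=P_p([0,t])$ and $H(p,t):=\int_{[0,t]}x\,dP_p$. The midpoint of the centroids of the two sides of $t$ is
\[\mu(p,t):=\frac12\Big(\frac{H(p,t)}{F(p,t)}+\frac{m-H(p,t)}{1-F(p,t)}\Big).\]
The cut $t$ of an optimal set of two-means satisfies $\mu(p,t)=t$ and determines the set. Put $t^*:=1-s_2=\pi(21^\infty)$. By Lemma~\ref{lemMid}, $\mu(p^*,t^*)=t^*$.

\begin{lemma}\label{lemLoc}
As $p\to p^*$, the cuts of all optimal sets of two-means tend to $t^*$. Moreover, there are $\eta>0$ and $K\geq1$ with the following properties. If $|p-p^*|\leq\eta$, then $0<p<s_1$, and the points of any optimal set of two-means are at least $g$ apart. If also $t,t'\in[t^*-\eta,t^*+\eta]$, then
\begin{equation}\label{eqmu}
-K\leq\frac{\partial\mu}{\partial p}(p,t)\leq-\frac1K,\qquad |\mu(p,t)-\mu(p,t')|\leq K|F(p,t)-F(p,t')| .
\end{equation}
\end{lemma}

\begin{proof}
By Proposition~\ref{propTwo}, the optimal set at $p^*$ is unique. Its cut is $t^*$, and its points are $D>g$ apart. The assertions about optimal sets now follow from Note~\ref{note1} and compactness.

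For $t\in[s_1,t^*]$, the functions $F$ and $H$ do not depend on $t$. Let $t\in J_{21^N}$, and let $\omega$ be the address of $\max(C\cap[0,t])$. Up to a null set, $[t^*,t]$ is the disjoint union of the cylinders $J_{(\omega|k)1}$ over those $k>N$ with $\omega_{k+1}=2$. Such a cylinder $J_\sigma$ contributes $p_\sigma$ to $F$ and $p_\sigma S_\sigma(m)$ to $H$. Uniformly for $p$ near $p^*$, these terms and their derivatives in $p$ are $O(k\theta^k)$ for some $\theta<1$. So the series can be differentiated term by term. Letting $N\to\infty$, we see that $F$, $H$ and their derivatives in $p$ are continuous at $(p^*,t^*)$.

Hence $\partial\mu/\partial p$ is continuous at $(p^*,t^*)$, where it is negative by Lemma~\ref{lemMid}. This gives the first part of \eqref{eqmu}. The second part holds because $F$ stays away from $0$ and $1$, and $|H(p,t)-H(p,t')|\leq|F(p,t)-F(p,t')|$.
\end{proof}

For $\gamma\in(\beta^*,1)$, $L\geq1$ and $N\geq0$, define the compact set
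\[\Omega_N=\Omega_N(\gamma,L):=\{\omega:\ \omega\text{ begins with }21^N,\text{ and } c(\omega|k)\geq\gamma k-L\text{ for all }k\}.\]
It contains $21^\infty$. The following proposition is the main step of the construction.

\begin{prop}\label{propKey}
Fix $\gamma\in(\beta^*,1)$ and $L\geq1$. If $N$ is large enough, then to each $\omega\in\Omega_N$ corresponds a weight $p(\omega)\in[p^*-\eta,p^*]$ for which the optimal set of two-means is unique and has the cut $\pi(\omega)$. Moreover, $p(21^\infty)=p^*$, and for $\omega,\omega'\in\Omega_N$,
\begin{equation}\label{eqLip}
\frac1{2K}|\pi(\omega)-\pi(\omega')|\leq|p(\omega)-p(\omega')|\leq2K|\pi(\omega)-\pi(\omega')| .
\end{equation}
\end{prop}

\begin{proof}
Choose $\eta'\in(0,\eta]$ such that $\beta(p)<\gamma$ on $W:=[p^*-\eta',p^*]$. By \eqref{eqratio}, $p_{\omega|k}/s_{\omega|k}\to0$ as $k\to\infty$, uniformly for $p\in W$ and $\omega\in\Omega_0$.

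Let $t=\pi(\omega)$ with $\omega\in\Omega_0$, let $0<h<g$, and let $k$ be the largest integer with $h<gs_{\omega|k}$. The cylinder $J_{\omega|k}$ is at distance at least $gs_{\omega|k}$ from the rest of $C$. Also $h\geq gs_1s_{\omega|k}$, because $s_1\leq s_2$. Thus
\[\frac{P_p([t-h,t+h])}{h}\leq\frac{p_{\omega|k}}{gs_1s_{\omega|k}},\]
and the right side tends to $0$ uniformly as $h\to0$. By \eqref{eqmu}, there is therefore an interval $T\subset[t^*-\eta,t^*+\eta]$, with $t^*$ in its interior, such that
\begin{equation}\label{eqcontr}
|\mu(p,t)-\mu(p,t')|\leq\tfrac12|t-t'|\qquad\text{for }p\in W,\ \ t\in T\cap\pi(\Omega_0),\ \ t'\in T .
\end{equation}
Notice that $t'$ is an arbitrary point of $T$. By Lemma~\ref{lemLoc}, we can decrease $\eta'$ so that for $p\in W$ the cuts of all optimal sets of two-means lie in $T$.

Take $N$ so large that $J_{21^N}\subset T$ and $2Ks_2s_1^N\leq\eta'$. Let $\omega\in\Omega_N$ and $t=\pi(\omega)$. By \eqref{eqcontr} with $t'=t^*$,
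\[-\tfrac32(t-t^*)\leq\mu(p^*,t)-t\leq0 .\]
As $p$ moves from $p^*$ down to $p^*-\eta'$, the value $\mu(p,t)$ increases strictly, and by at least $\eta'/K\geq2(t-t^*)$. So there is exactly one $p=p(\omega)\in W$ with $\mu(p,t)=t$. Clearly $p(21^\infty)=p^*$.

For this weight, let $t'$ be the cut of any optimal set of two-means. Then $t'\in T$ and $\mu(p,t')=t'$. So \eqref{eqcontr} gives $|t-t'|\leq\frac12|t-t'|$, that is, $t'=t$.

Finally, let $t,t'$ and $p,p'$ correspond to $\omega,\omega'\in\Omega_N$. Then
\[t-t'=\big(\mu(p,t)-\mu(p,t')\big)+\big(\mu(p,t')-\mu(p',t')\big).\]
By \eqref{eqcontr}, the modulus of the last bracket lies between $\frac12|t-t'|$ and $\frac32|t-t'|$. By \eqref{eqmu}, it lies between $|p-p'|/K$ and $K|p-p'|$. This proves \eqref{eqLip}.
\end{proof}

We need one more lemma, which concerns the error at these weights.

\begin{lemma}\label{lemAn}
In Proposition~\ref{propKey}, the set $E_0:=\{p(\omega):\omega\in\Omega_N\}$ is compact and has no isolated points. If an open interval $W$ meets $E_0$, then $V_2$ does not agree on $E_0\cap W$ with any function that is real analytic on $W$.
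\end{lemma}

\begin{proof}
Let $\tau$ be a prefix, of length greater than $N$, of an element of $\Omega_N$. Then $\tau1^\infty\in\Omega_N$, and $\tau1^k21^\infty\in\Omega_N$ as soon as $k(1-\gamma)\geq\gamma$. So $\Omega_N$ has no isolated points, and the sequences $\tau1^\infty$ are dense in it. By \eqref{eqLip}, $E_0$ is homeomorphic to $\Omega_N$.

Suppose that $V_2=\phi$ on $E_0\cap W$, with $\phi$ analytic. Infinitely many of the weights $p(\tau1^\infty)$ lie in $W$, and they are bounded away from $0$. So we can choose $y_0=p(\tau1^\infty)\in W$ which is not an integer power of $s_1$. Put $t_0:=\pi(\tau1^\infty)$, and for large $k$ put
\[t_k:=\pi(\tau1^k21^\infty),\qquad y_k:=p(\tau1^k21^\infty),\qquad I_k:=[t_0,t_k].\]
We write $\asymp$ for equality up to factors bounded above and below independently of $k$. By \eqref{eqLip}, $|y_k-y_0|\asymp s_1^k$, and hence $y_k^k\asymp y_0^k$. All the mass of $I_k$ lies in $J_{\tau1^{k+1}}$, on which $|x-t_k|\asymp s_1^k$. Therefore
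\[P_{y_k}(I_k)\asymp y_0^k,\qquad \int_{I_k}|x-t_k|\,dP_{y_k}\asymp(y_0s_1)^k .\]

Let $R(p)$ be the error, under $P_p$, of the partition at $t_0$. Both cells are finite unions of cylinders up to null sets, so $R$ is a rational function without poles in $(0,1)$. Apply Lemma~\ref{lemMove} to $P_{y_k}$, the optimal cut $t_k$ and the interval $I_k$. In \eqref{eqmove} we have $g\leq b-a\leq1$, and both denominators stay away from $0$. So the first term is $\asymp(y_0s_1)^k$ and the other two are $O(y_0^{2k})$. Since $y_0<s_1$,
\[R(y_k)-\phi(y_k)=R(y_k)-V_2(y_k)\asymp(y_0s_1)^k .\]
Thus the analytic function $R-\phi$ has a zero of some finite order $j$ at $y_0$, and the left side is also $\asymp|y_k-y_0|^j\asymp s_1^{jk}$. Hence $y_0=s_1^{j-1}$, a contradiction.
\end{proof}

Let $E$ be the set of weights $p$ for which some optimal set of two-means is not of finite type. With $0\log0=0$, put
\[f(\gamma):=\frac{\gamma\log\gamma+(1-\gamma)\log(1-\gamma)}{\gamma\log s_1+(1-\gamma)\log s_2},\qquad d^*:=\max_{\beta^*\leq\gamma\leq1}f(\gamma).\]
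The function $f$ is positive on $(0,1)$, and its maximum is $\dim_HC$. So $0<d^*<1$. In part $(ii)$ below, the dimensions of the sets of addresses are found by standard multifractal arguments; see \cite{F1}, and \cite{F2} for their use in the study of the distribution function of a self-similar measure.

\begin{theorem}\label{ThTwo}
Let $(s_1,s_2)\in\mathcal R$ with $s_2<\frac12$, and let $\delta>0$.

$(i)$ Let $\xi$ be a sequence with $\liminf_k c(\xi|k)/k>\beta^*$. For every large $N$ there is $p\in(p^*-\delta,p^*]$ for which the optimal set of two-means is unique and its cut has the address $21^N\xi$.

$(ii)$ The Hausdorff dimension of $E\cap(p^*-\delta,p^*)$ is at least $d^*$, and tends to $d^*$ as $\delta\to0$. The same holds for the set of weights in $E$ for which the optimal set of two-means is unique.

$(iii)$ For uncountably many $p\in(p^*-\delta,p^*)$, the error $V_2(p)$ is transcendental over $\mathbb Q(s_1,s_2,p)$.
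\end{theorem}

\begin{proof}
$(i)$ Choose $\gamma\in(\beta^*,1)$ and $L\geq1$ such that
\begin{equation}\label{eqxi}
c(\xi|k)\geq\gamma k-L+1\quad\text{for all }k .
\end{equation}
Then $21^N\xi\in\Omega_N(\gamma,L)$ for every $N$. Apply Proposition~\ref{propKey}. By \eqref{eqLip}, the resulting weight is within $2Ks_2s_1^N$ of $p^*$.

$(ii)$ Let $\beta^*<\gamma<\gamma'<1$, and let $B$ be the set of sequences $\xi$ with $c(\xi|k)/k\to\gamma'$. None of them is eventually constant. The Cantor distribution with weight $\gamma'$ gives full measure to $\pi(B)$, and it has local dimension $f(\gamma')$ at each point of $\pi(B)$. So $\dim_H\pi(B)\geq f(\gamma')$ by the mass distribution principle. Now $B$ is the countable union of the sets $B_L$, $L\in\mathbb N$, of its elements satisfying \eqref{eqxi}. For each $L$ and large $N$, Proposition~\ref{propKey} and Lemma~\ref{lemFT} give a bi-Lipschitz map from $S_{21^N}(\pi(B_L))$ into $E\cap(p^*-\delta,p^*)$. For each weight in its image the optimal set is unique. Taking the supremum over $L$ and $\gamma'$ gives the lower bound $d^*$.

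For the upper bound, fix $\gamma\in(0,\beta^*)$. Take $\delta\leq\eta$ so small that for $p\in(p^*-\delta,p^*)$ we have $\beta(p)>\gamma$, and all optimal cuts for two-means lie within $\eta$ of $t^*$. For each $p\in E\cap(p^*-\delta,p^*)$ choose an optimal cut $t(p)\in C$. If $t=t(p)$ and $t'=t(p')$, then \eqref{eqmu} and Lemma~\ref{lemDens} give
\[\frac{|p-p'|}{K}\leq|\mu(p,t')-t'|\leq|\mu(p,t')-\mu(p,t)|+|t-t'|\leq\Big(\frac{16K}{g}+1\Big)|t-t'| .\]
So $E\cap(p^*-\delta,p^*)$ is a Lipschitz image of the set of chosen cuts. By Lemma~\ref{lemDens} and \eqref{eqratio}, the address $\omega$ of such a cut satisfies $c(\omega|k)\geq\gamma k$ for all large $k$. Let $d>d_\gamma:=\max_{[\gamma,1]}f$. The entropy bound for binomial coefficients reads $\binom kj\leq(s_1^js_2^{k-j})^{-f(j/k)}$. Hence
\[\sum_{k\geq k_0}\ \sum_{|\sigma|=k,\ c(\sigma)\geq\gamma k}s_\sigma^{\,d}\ \leq\ \sum_{k\geq k_0}(k+1)s_2^{\,k(d-d_\gamma)}\longrightarrow0\qquad(k_0\to\infty).\]
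The cylinders in this sum cover the chosen cuts, so the dimension is at most $d_\gamma$. Now let $\gamma\to\beta^*$.

$(iii)$ Take $E_0$ as in Lemma~\ref{lemAn}, with $N$ so large that $E_0\subset(p^*-\delta,p^*]$. If $V_2(p)$ is algebraic over $\mathbb Q(s_1,s_2,p)$, then $\Phi(p,V_2(p))=0$ for some irreducible polynomial $\Phi(X,Y)$ over the field $\mathbb Q(s_1,s_2)$. There are countably many such polynomials. For each of them, the set
\[Z_\Phi:=\{p\in E_0:\Phi(p,V_2(p))=0\}\]
is closed, since $V_2$ is continuous.

Suppose that $Z_\Phi$ has nonempty interior in $E_0$. This interior is infinite, so $\Phi$ involves $Y$. Then $\Phi$ and $\partial\Phi/\partial Y$ are coprime and have only finitely many common zeros. So $\partial\Phi/\partial Y\neq0$ at $(p,V_2(p))$ for some interior point $p$. By the implicit function theorem and the continuity of $V_2$, the function $V_2$ agrees on $E_0$ near $p$ with an analytic function. This contradicts Lemma~\ref{lemAn}.

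Thus every $Z_\Phi$ is nowhere dense in $E_0$. As $E_0$ is compact without isolated points, Baire's theorem shows that uncountably many of its points lie in no $Z_\Phi$.
\end{proof}

\section{Finite unions of cylinders do not work for any $n\geq2$}\label{sec6}

We now combine the last two sections. For fixed $(s_1,s_2)$, let $E_\infty$ be the set of weights $p$ such that, for every $n\geq2$, no optimal set of $n$-means is of finite type.

\begin{theorem}\label{ThMain}
Let $(s_1,s_2)\in\mathcal R$ with $s_2<\frac12$. Assume either that $(s_1,s_2)$ is sufficiently close to $(\frac14,\frac12)$, or that $\frac13<s_1=s_2\leq\frac7{20}$.

$(i)$ For every $\delta>0$ there are uncountably many $p\in E_\infty\cap(p^*-\delta,p^*)$ such that $V_n$ is transcendental over $\mathbb Q(s_1,s_2,p)$ for every $n\geq2$.

$(ii)$ We have $\lim_{\delta\to0}\dim_H\big(E_\infty\cap(p^*-\delta,p^*)\big)=d^*>0$. If $s_1=s_2=r\leq\frac7{20}$, then $d^*=\log2/\log(1/r)$, the dimension of $C$.

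$(iii)$ If $\delta$ is small, then for Lebesgue almost every $p\in(p^*-\delta,p^*)$ all optimal sets of $n$-means, for all $n$, are of finite type.
\end{theorem}

\begin{proof}
In the first case $(s_1,s_2,p^*)\in U$, because $p^*\to\frac14$ as $(s_1,s_2)\to(\frac14,\frac12)$. In the second case $p^*=\frac{3r-1}{2r}\leq\frac1{14}$. So by Proposition~\ref{propSplit} we may take $\delta$ so small that $P_p$ splits for all $p\in(p^*-\delta,p^*)$. For these weights, Proposition~\ref{propStr} has three consequences.

First, for $n\geq2$ we have $V_n=A_n+B_nV_2$, with $A_n,B_n\in\mathbb Q(s_1,s_2,p)$ and $B_n>0$. So if $V_2$ is transcendental over this field, then so is every such $V_n$, and $p\in E_\infty$ by Lemma~\ref{lemFT}. Thus $(i)$ follows from Theorem~\ref{ThTwo}$(iii)$.

Second, each optimal set with at least two points has a cut $S_\sigma(t)$, where $t$ is the cut of an optimal set of two-means. If $t$ has an address which is not eventually constant, so does $S_\sigma(t)$. Hence each $p\in E\cap(p^*-\delta,p^*)$ with a unique optimal set of two-means belongs to $E_\infty$. Since $E_\infty\subset E$, the limit in $(ii)$ follows from Theorem~\ref{ThTwo}$(ii)$. If $s_1=s_2=r\leq\frac7{20}$, then $p^*(1-p^*)<\frac1{14}<r^2$. This means that $\beta^*<\frac12$, and so $d^*=f(\frac12)=\log2/\log(1/r)$.

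Third, if $p\notin E$, then all cuts of all optimal sets lie in closed gaps. For small $\delta$ the set $E\cap(p^*-\delta,p^*)$ has dimension less than one, and this gives $(iii)$.
\end{proof}

\begin{remark}
Taking $s_1=\frac14$ and $s_2\uparrow\frac12$ in Theorem~\ref{ThMain} gives distributions which converge to $P_0$ and have no optimal set of finite type for any $n\geq2$. So the hypothesis $p_1\geq s_1$ in Theorem~\ref{ThFT} cannot be weakened to $p_1\geq(1-\varepsilon)s_1$ for any $\varepsilon>0$. For these distributions the algorithm of \cite{DR} produces no optimal set with $n\geq2$ at any level. For the weights in part $(i)$, no procedure which starts from the parameters, performs finitely many arithmetic operations and solves finitely many polynomial equations can give $V_n$ for a single $n\geq2$.
\end{remark}

\begin{remark}
For $\frac13<s_1=s_2\leq\frac7{20}$ we have $\beta^*<\frac12$. So in Theorem~\ref{ThTwo}$(i)$ one may take for $\xi$ the Thue--Morse sequence, or any normal sequence. The weights are found by the intermediate value theorem, and we do not know whether finite type can fail when $s_1$, $s_2$ and $p$ are all rational. We also do not know whether it can fail for $s_1=\frac14$ and $s_2=\frac12$, since the construction in Section~\ref{sec5} needs $p^*<s_1$.
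\end{remark}

\end{document}
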